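# LZ78 Music Generation Converges Only by Memorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compression-based music generators such as LZMidi come with a universal guarantee: an LZ78 tree trained on $m$ independent songs of length $n$ converges to the source as $m\to\infty$. We ask whether there is any source on which the tree becomes accurate while it is still composing new material, and we show that there is none. Suppose the total variation error is at most $\varepsilon$, both at the end of training and on average over it, and $m\ge n^2/\varepsilon$. Then all but an expected $O(\varepsilon)$ fraction of a generated song is one verbatim excerpt of one training song. No assumption is made on the source, and temperature and top-$k$ sampling are allowed. Consequently, for every stationary ergodic source of entropy rate $H>0$, convergence takes $2^{nH+o(n)}$ songs. We also show that the tree memorizes slowly. For a repertoire of $K$ songs, its worst-case error is governed by the sample size $\frac{2\sqrt2}{3}Kn^{3/2}$, whereas a lookup table needs only order $K$.

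## I. Introduction

Sequential probability assignments (SPAs) built on the LZ78 parsing tree [1], [2] are inexpensive generative models. Ding et al. [3] train such a tree on MIDI sequences and sample music from it. They support the method by proving that the trained model converges to the true distribution of songs.

A lookup table that replays a random training song also converges. What one wants from a generator is a stage of training at which it is already accurate but does not yet copy. Many estimators have such a stage. For example, estimating symbol frequencies learns a memoryless source to any fixed accuracy from a number of songs that does not depend on their length.

In this work, we prove that the LZ78-SPA has no sustained stage of this kind, on any source. We then determine its convergence threshold for ergodic sources and its worst-case cost of memorization.

## II. Related Work

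### A. Guarantees for LZ78 Models

Sagan and Weissman [2] prove per-symbol universality for a family of LZ78-SPAs. The convergence theorem of [3], restated in [4], concerns a tree trained on many sequences and then frozen. It gives no rate and no converse.

The closest lower bound is the classical redundancy analysis of Louchard and Szpankowski [5]. For a memoryless source, the LZ78 code wastes on the order of one bit per phrase. Our main theorem is in the same spirit, but it holds for every distribution on songs and in total variation, and it allows arbitrary predictions at nodes with two or more observations.

### B. Copying in Music Generation

Incremental parsing was applied to musical style by Assayag, Dubnov and Delerue [6]. Papadopoulos, Roy and Pachet [7] observe that Markov generators replicate chunks of their corpus, and they impose constraints to prevent this. Closest to our question, Mishan and Zamir [8] report that the coherence of LZ78-generated music often comes from verbatim copying, and they adjust the phrase length to control it. Their analysis is experimental and heuristic.

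### C. Memorization and Learning

Merhav and Weinberger [9] quantify the dependence on training data that any universal simulator must have. Feldman [10] shows that long-tailed data can force every accurate learner to memorize. These results concern all learners on particular problems. Ours concerns one family of learners on all sources, including those that other methods learn easily.

## III. Theoretical Background

Let $\mathcal A$ be an alphabet of size $A\ge2$. A *song* is an element of $\mathcal A^n$, where $n\ge2$. The training songs $X^{(1)},X^{(2)},\dots$ are i.i.d. with an arbitrary law $P$.

Tree nodes are words, and the tree initially contains only the empty word. Each song is read starting from this root. Reading a symbol $a$ at a node $v$ is a *visit* to $v$, and it increments a count $N(v,a)$. If $va$ is already a node, the reader moves there. Otherwise $va$ is added to the tree, it forms a *complete phrase*, and the reader returns to the root. Any nonempty remainder at the end of a song is a *terminal phrase*.

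Let $T_m$ be the tree after $m$ songs, and let $N_m(v)=\sum_aN_m(v,a)$ be the count of $v$. The leaves are the nodes of count zero. The *frozen parse* of a song traverses $T_m$ in the same way but changes nothing. The model $Q^m$ generates $n$ symbols along the frozen parse, drawing each from a law $q_v$ attached to the current node. The *Dirichlet model* of [2], [3], with $\gamma>0$, uses

$$q_v(a)=\frac{N_m(v,a)+\gamma}{N_m(v)+A\gamma}.\tag{1}$$

Theorem III.1 of [3] states that $D(P\Vert Q^m)\to0$ almost surely, for fixed $n$.

## IV. Methods

### A. Models

Our converse uses very little of (1).

**Definition IV.1.** A model is *$\eta$-responsive*, where $0<\eta\le1$, if:

1. $q_v$ is uniform whenever $v$ is a leaf;
2. $q_v(a)-q_v(b)\ge\eta$ for all $b\ne a$ whenever $v$ has been visited exactly once, with symbol $a$.

At all other nodes, $q_v$ may be any function of the training songs.

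**Remark IV.2.** The Dirichlet model is responsive with $\eta=1/(1+A\gamma)$. This remains true at any temperature at most $1$, and under top-$k$ sampling with ties broken afresh at random. Both operations keep the leaf law uniform and only favor the observed symbol further. The parameters of [3] give $\eta>0.99$.

### B. Metrics

*1) Error.* We write $\varepsilon_j=\mathbb E\,\mathrm{TV}(P,Q^j)$ and $\bar\varepsilon_m=\frac1m\sum_{j=0}^{m-1}\varepsilon_j$. By Pinsker's inequality, lower bounds on these quantities also give lower bounds on the KL divergence.

*2) Novelty.* The novelty $\nu_m(y)\in[0,1]$ of a song $y$ is the smallest fraction that must be deleted from its beginning so that the rest is empty or is a contiguous excerpt of one of $X^{(1)},\dots,X^{(m)}$.

*3) Tree size.* Let $S_m$ be the number of non-root nodes, and let $\Lambda_m=\sum_{v\in T_m}|v|$. Thus $\Lambda_m/(mn)$ is the fraction of training symbols that lie in complete phrases.

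### C. Baseline Model

Our baseline is the lookup table $\hat P_m$, the empirical distribution of the training songs. We write $K_m$ for the number of distinct songs in it.

## V. Results

### A. Accuracy Forces Copying

**Theorem V.1 (Universal Memorization).** *For every source $P$, every $\eta$-responsive model and every $m\ge1$,*

$$\frac{\mathbb E\Lambda_m}{mn}\le\Delta_m:=\frac{66A}{\eta}\,\bar\varepsilon_m+\frac{36An^2}{m}.\tag{2}$$

*Moreover, a generated song $Y\sim Q^m$ satisfies*

$$\mathbb E\,\nu_m(Y)\le\varepsilon_m+2\Delta_m,\qquad \Pr(Y\text{ is not a training song})\le\varepsilon_m+n\Delta_m.\tag{3}$$

In particular, suppose the error stays below $\varepsilon$ from time $m_0$ onward. Then from time $(m_0+n^2)/\varepsilon$ onward, the expected novelty is $O(A\varepsilon/\eta)$. The implied constant is absolute.

*Proof Sketch.* At a leaf, the model treats the next symbol as noise, independent of the rest of the song. If the model is accurate, the symbol that training records there really is noise. At the next visit, however, the model predicts that this symbol will recur. The first two predictions at a node therefore cannot both be right.

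We make this precise by changing the recorded symbol. Editing the data can in general alter the entire subsequent parse, but this edit alters nothing until the node is revisited. Weighting each node by its depth keeps any one song from being charged too much. It follows that the tree of an accurate model has almost stopped growing. Appendix A gives the full proof.

**Remark V.2.** Responsiveness is needed. If $P$ is uniform and $\gamma\to\infty$ with $m$ and $n$ fixed, every $Q^j$ with $j\le m$ tends to $P$, although the data are ignored.

### B. The Convergence Threshold

**Theorem V.3 (Threshold at the Entropy Rate).** *Let $P$ be the $n$-symbol marginal of a fixed stationary ergodic process with entropy rate $H$ bits. Let $n\to\infty$ and $m=m(n)$.*

*(a) If $m/n^2\to\infty$ and $m\le2^{nR}$ for some $R<H$, then every $\eta$-responsive model has $\liminf\bar\varepsilon_m\ge\eta/(198A)$.*

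*(b) If $m\ge2^{nR}$ for some $R>H$, then the Dirichlet model with fixed $\gamma$ has $\varepsilon_m\to0$ and $\bar\varepsilon_m\to0$.*

Even for coin flips, then, the tree needs as many songs as the typical set contains, up to a subexponential factor. The proof is in Appendix C.

### C. The Cost of Memorizing

Let $r$ be the least positive integer with $r(r+1)/2\ge n$, and put

$$\Phi(n)=rn-\binom{r+1}{3}\sim\kappa\,n^{3/2},\qquad\kappa=\frac{2\sqrt2}{3}.$$

For the song length used in [3], $\Phi(256)=3864$.

**Theorem V.4 (Cost of Memorization).** *Consider the Dirichlet model.*

*(a) For every list of training songs, $S_m\le K_m\Phi(n)$ and*

$$\mathrm{TV}(Q^m,\hat P_m)\le\frac{S_m+(1+A\gamma)\min(S_m,nK_m)}{m+S_m}.\tag{4}$$

*(b) Fix $A$ and $\gamma$. If $n\to\infty$, $\log K=o(\sqrt n)$ and $m/(Kn^{3/2})\to c\in(0,\infty)$, then*

$$\sup_{P:\ |\mathrm{supp}\,P|\le K}\varepsilon_m\longrightarrow\frac{\kappa}{c+\kappa}.$$

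In the same regime, the lookup table has expected error at most $\frac12\sqrt{K/m}\to0$.

*Proof Sketch.* A song enters the tree within $n$ hearings. Meanwhile, phrases that start in its middle add up to order $n^{3/2}$ counts at the root. The generator treats these as beginnings of songs until later hearings outweigh them. Appendix B counts them.

## VI. Conclusion

We showed that sustained accuracy of the LZ78-SPA implies copying, whatever the source, and that the tree can need order $n^{3/2}$ times more data than a lookup table.

Our results concern the sampler for which [3] proves convergence. They do not cover the additional seeding and minimum-context heuristics used in its experiments, and the constants in (2) are too large to give a numerical conclusion for its dataset. Future work could treat those heuristics, replace $\bar\varepsilon_m$ by the error at a single time, or remove the factor $n$ from the second bound in (3).

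## Appendix

### A. Proof of Theorem V.1

Write $B=m\bar\varepsilon_m$ and $\delta_j=\mathrm{TV}(P,Q^j)$. Give a visit to $v$ the weight $w(v)=(|v|+1)/n$.

The first time $a$ is read at $v$, the reader returns to the root. Hence $N(va)\le N(v,a)-1$, and between phrases the counts strictly decrease along every branch. A phrase therefore visits at most one node of each count. A phrase that visits $v$ has length at least $|v|+1$. This gives the following observation.

**(W)** In the training parse or a frozen parse of one song, the visits that find count $0$ have total weight at most $1$. So do the visits that find count $1$.

We first compare the two parses. The *key* of a complete frozen phrase $va$ is $v$ if $v$ is a leaf, and $va$ otherwise. A song is *clean* for a tree if its complete frozen phrases have distinct keys.

Training can depart from the frozen parse only when a complete phrase repeats an earlier phrase of the same song. So the two parses agree as long as the keys are distinct. For a clean song they agree throughout, and no leaf is visited twice.

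**Fact A.1.** *The expected number of $j<m$ for which $X^{(j+1)}$ is not clean for $T_j$ is at most $9B+6n^2$.*

*Proof.* Condition on the first $j$ songs. Let $E_j$ be the set of pairs of songs $(x,x')$ such that training on $x$, starting from $T_j$, either creates a node that is a substring of $x'$, or makes the first visit ever to such a node. The empty word counts as a substring.

Running the generator forever produces i.i.d. complete phrases $W_1,W_2,\dots$. Their first $n$ symbols form a song $Y\sim Q^j$. Send each phrase to one of two streams by an independent fair coin. The first $n$ symbols of the two streams are independent songs $Y',Y''\sim Q^j$.

Suppose $Y$ is not clean. Let $W_s$ be the first phrase to repeat a key, and let $W_p$, with $p<s$, have the same key. With probability $1/4$, $W_p$ goes to the first stream and $W_s$ to the second. Neither phrase starts later than it did in $Y$, so they lie entirely within $Y'$ and $Y''$, respectively. The keys of $Y'$ up to $W_p$ are distinct. Training on $Y'$ therefore creates the common key or, if that key is a leaf, visits it for the first time. Thus $(Y',Y'')\in E_j$, and

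$$P(\text{not clean})\le\delta_j+4(Q^j\times Q^j)(E_j)\le9\delta_j+4(P\times P)(E_j).$$

Now let $X'\sim P$ be independent of the training songs. Each node is created once and first visited once. The song $X'$ has at most $n(n+1)/2$ nonempty substrings, and at most as many of length less than $n$. Hence

$$\sum_{j<m}\mathbf 1\{(X^{(j+1)},X')\in E_j\}\le n(n+1)\le\tfrac32n^2.$$

Taking expectations proves the claim. ∎

Let $x^{t\to b}$ be $x$ with its $t$th symbol replaced by $b$. For $P(x)>0$, define

$$\varphi_t(x,b)=\min\Big\{1,\frac{P(x^{t\to b})}{P(x)}\Big\},\qquad\bar\varphi_t(x)=\frac1{A-1}\sum_{b\ne x_t}\varphi_t(x,b).$$

This is the Metropolis acceptance probability, the standard device for making a change reversible. Let $z_t(x)$ be the node at which the frozen parse in $T_j$ reads $x_t$, and put

$$L_j(x)=\sum_{t:\ z_t(x)\text{ is a leaf}}w(z_t(x))\,\big(1-\bar\varphi_t(x)\big).$$

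**Fact A.2.** $\mathbb E\,L_j(X^{(j+1)})\le2\varepsilon_j$.

*Proof.* Condition on the first $j$ songs. Suppose $z_t(x)$ is a leaf, and let $x'=x^{t\to b}$. Both frozen parses return to the root after position $t$, so they visit the same nodes. The leaf law is uniform, so $Q^j(x)=Q^j(x')$. Hence

$$P(x)\big(1-\varphi_t(x,b)\big)=\big(P(x)-P(x')\big)_+\le\big(P(x)-Q^j(x)\big)_++\big(Q^j(x')-P(x')\big)_+.$$

Multiply by $w(z_t(x))/(A-1)$, and sum over $x$, over such $t$, and over $b\ne x_t$. By (W), the first terms sum to at most $\delta_j$. After the change of variables $(x,b)\mapsto(x',x_t)$, so do the second terms. ∎

If the first training visit to $v$ occurs at position $t$ of song $i$, write $a_v=X^{(i)}_t$, $\varphi_v(b)=\varphi_t(X^{(i)},b)$ and $\bar\varphi_v=\bar\varphi_t(X^{(i)})$. Let $V_j(y)$ be the set of nodes with $N_j(v)=1$ that the frozen parse of $y$ in $T_j$ visits. Put

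$$G_j(y)=\sum_{v\in V_j(y)}w(v)\,\bar\varphi_v.$$

**Fact A.3.** $\mathbb E\,G_j(X^{(j+1)})\le2\varepsilon_j/\eta$.

*Proof.* Let $y[v]$ be the symbol that the frozen parse of $y$ reads on its first visit to $v$. Define

$$F_j(y)=\sum_{v\in V_j(y)}\frac{w(v)}{A-1}\sum_{b\ne a_v}\varphi_v(b)\Big(\mathbf 1\{y[v]=a_v\}-\mathbf 1\{y[v]=b\}\Big).$$

*Under the model.* Condition on the first $j$ songs, and let $Y\sim Q^j$. Whether $Y$ first visits $v$ at position $t$ is determined by $Y_1,\dots,Y_{t-1}$. On that event $Y_t\sim q_v$. By responsiveness, $F_j-\eta G_j$ has nonnegative mean under $Q^j$. By (W), it takes values in $[-1-\eta,\,1-\eta]$, an interval of length $2$. Its mean under $P$ is therefore at least $-2\delta_j$, and so

$$\eta\,\mathbb E\,G_j(X^{(j+1)})\le\mathbb E\,F_j(X^{(j+1)})+2\varepsilon_j.$$

*Under the source.* It remains to show that $\mathbb E\,F_j(X^{(j+1)})=0$. Expand this expectation as a sum over training lists $(x^{(1)},\dots,x^{(j)})$, test songs $y$, nodes $v\in V_j(y)$ and symbols $b\ne a:=a_v$. Suppose the only training visit to $v$ is at position $t$ of $x=x^{(i)}$. The corresponding term is

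$$\frac{w(v)}{A-1}\,\min\{P(x),P(x^{t\to b})\}\,P(y)\Big(\prod_{i'\ne i}P(x^{(i')})\Big)\Big(\mathbf 1\{y[v]=a\}-\mathbf 1\{y[v]=b\}\Big).$$

Replace $x$ by $x^{t\to b}$, and replace $b$ by $a$. Training now creates $vb$ instead of $va$, and it returns to the root as before. The original run never visits $v$ again. By induction on the symbols read, the two runs visit the same sequence of nodes.

The two trees thus differ only in the label of the single child of $v$. The frozen parses of $y$ agree up to the first visit to $v$, so $v\in V_j(y)$ still holds and $y[v]$ is unchanged. The replacement is therefore an involution on the terms, and it reverses their signs. The sum is zero. ∎

*Proof of (2).* Let $V=\{v:N_m(v)\ge2\}$, and call $X^{(i)}$ clean if it is clean for $T_{i-1}$. By (W), the nodes of $V$ whose first or second visit lies in an unclean song have total weight at most twice the number of unclean songs.

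Take any other $v\in V$, with first visit in song $i$ and second visit in song $j$. Since song $i$ is clean, $v$ is a leaf of $T_{i-1}$, the frozen parse of song $i$ visits it exactly once, and $j>i$. Thus $w(v)(1-\bar\varphi_v)$ is a term of $L_{i-1}(X^{(i)})$. Since $N_{j-1}(v)=1$ and song $j$ is clean, $w(v)\bar\varphi_v$ is a term of $G_{j-1}(X^{(j)})$. Facts A.1–A.3 give

$$\mathbb E\sum_{v\in V}w(v)\le2(9B+6n^2)+2B+\frac{2B}{\eta}\le\frac{22B}{\eta}+12n^2.$$

The root lies in $V$ because $n\ge2$. Since counts strictly decrease along branches, every non-root node is either a child of some $v\in V$, or the only child of a child of some $v\in V$. Each $v$ accounts for at most $A$ nodes of each kind. Their depths are $|v|+1$ and $|v|+2\le2(|v|+1)$. Hence $\Lambda_m\le3An\sum_{v\in V}w(v)$, which proves (2). ∎

*Proof of (3).* Let $\lambda_j$ be the total length of the complete training phrases of song $j$, so that $\Lambda_m=\sum_{j\le m}\lambda_j$. The last $n-\lambda_j$ symbols of song $j$ form a node.

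If that node lies in $T_{j-1}$, it is empty or an excerpt of an earlier song. Otherwise it was created during song $j$, and then $\lambda_j\ge n/2$. In both cases $\nu_{j-1}(X^{(j)})\le2\lambda_j/n$. Novelty is nonincreasing in $j$, so an independent song $X\sim P$ satisfies

$$\mathbb E\,\nu_m(X)\le\frac{2\,\mathbb E\Lambda_m}{mn}.\tag{5}$$

A song heard for the first time is not yet a node, so its first phrase is complete. Hence $K_m\le\Lambda_m$. By the same monotonicity,

$$\Pr(X\text{ is not a training song})\le\mathbb EK_m/m\le n\Delta_m.$$

Replacing $X$ by $Y\sim Q^m$ costs at most $\varepsilon_m$ in each bound. ∎

### B. Proof of Theorem V.4

Fix a song $x$. Call $(i,j)$, where $0\le i<j\le n$, an *edge* if some training copy of $x$ has a complete phrase occupying positions $i+1,\dots,j$. An edge is used only once, since afterwards its word is a node. The copies of $x$ thus form edge-disjoint increasing paths from $0$.

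It is known that acyclic flows in simple unit-capacity graphs use $O(n^{3/2})$ edges; see [11]. We need the leading constant.

**Fact A.4.** *Each song has at most $\Phi(n)$ edges.*

*Proof.* Split $\{1,\dots,n\}$ into $r$ consecutive blocks of sizes $b_k\in\{k-1,k\}$. This is possible by the choice of $r$. A path whose first edge ends in block $k$ has at most $r-k$ further edges that change block. Different paths have different first edges, and at most $\binom{b_k}2$ edges lie within block $k$. The total is at most

$$\sum_{k=1}^r\Big[b_k(r-k+1)+\binom{b_k}2\Big]=rn-\sum_{k=1}^r\binom k2=\Phi(n).$$

Here we used $\binom b2-b(k-1)=-\binom k2$ for $b\in\{k-1,k\}$. ∎

Let $M$ be the count of the root, which is the total number of phrases. Then $m\le M\le m+S_m$. Put $C(va)=N_m(v,a)$, and let $C$ equal $M$ at the root. Write $Q[u]$ for the probability that $Y\sim Q^m$ begins with $u$.

**Fact A.5.** *Let $U$ be a set of non-root nodes of equal depth, having $I$ distinct proper prefixes in all. Then*

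$$\sum_{u\in U}\min\Big\{Q[u],\frac{C(u)}M\Big\}\ge\frac1M\Big(\sum_{u\in U}C(u)-A\gamma I\Big).$$

*Proof.* Since $N_m(v)\le C(v)$, we have $q_v(a)\ge C(va)/(C(v)+A\gamma)$. Multiplying over the proper prefixes $v$ of $u$ gives

$$Q[u]\ge\frac{C(u)}M\prod_v\frac{C(v)}{C(v)+A\gamma}\ge\frac{C(u)}M\Big(1-\sum_v\frac{A\gamma}{C(v)}\Big).$$

The right side is also at most $C(u)/M$. Now sum over $u$. For each $v$, the values $C(u)$ of the nodes $u\in U$ below $v$ add up to at most $C(v)$. ∎

*Proof of (a).* Fact A.4 gives $S_m\le K_m\Phi(n)$. Let $S'=\min(S_m,nK_m)$, and let $U$ be the set of nodes of depth $n$. Then $I\le S'$, and $C(u)/M\le\hat P_m(u)$ for $u\in U$.

If a training song is parsed into more than one phrase, its first phrase adds a new prefix of a training song to the tree. This happens at most $S'$ times, so $\sum_{u\in U}C(u)\ge m-S'$. Fact A.5 now gives

$$1-\mathrm{TV}(Q^m,\hat P_m)\ge\frac{\big(m-(1+A\gamma)S'\big)_+}{m+S_m},$$

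which implies (4). ∎

For (b), let $\ell=\lceil2\log_A(Kn)\rceil=o(\sqrt n)$. Among $K$ uniformly random songs, any two distinct windows of length $\ell$ agree with probability $A^{-\ell}$, even if they overlap. By a union bound, there is a repertoire $\mathcal R$ of $K$ songs in which all these windows differ.

**Fact A.6.** *Train on songs from $\mathcal R$, in any order. Every song that appears at least $n$ times has $(\kappa-o(1))n^{3/2}$ edges, uniformly over training lists.*

*Proof.* Let $d_i$ be the greatest length of an edge leaving $i$, or $0$ if there is none. The $s$th copy of the song has a first phrase of length at least $\min(s,n)$, so $d_0=n$.

If $\ell\le h\le d_i$, then $(i,i+h)$ is an edge. Indeed, its word is a node, being a prefix of one, and it occurs nowhere else in $\mathcal R$.

Let $J$ be the least $j\ge1$ with $j+d_j=n$ or $j>n-\ell$. By uniqueness of windows, no terminal phrase starts from a vertex $1\le j<J$. These vertices therefore have equal in-degree and out-degree. At $J$, the out-degree is at most the in-degree.

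Put $\Gamma_j=\{1\le i<j:\ i+d_i\ge j\}$ and $g_j=|\Gamma_j|\le j-1$. The in-degree of $j$ lies in $[g_j-\ell+1,\,g_j+1]$, and its out-degree lies in $[d_j-\ell+1,\,d_j]$. Hence

$$|d_j-g_j|\le\ell\quad(1\le j<J),\qquad d_J\le g_J+\ell.\tag{6}$$

For $j\le J$, the edges $(i,i')$ with $1\le i<j\le i'$ correspond one-to-one to the paths whose first edge ends before $j$. There are $j-O(\ell)$ such paths. Among the pairs with $1\le i<j\le i'\le i+d_i$, at most $\ell^2$ are not edges. Therefore

$$\sum_{i\in\Gamma_j}(i+d_i-j+1)=j+O(\ell^2).\tag{7}$$

*Smoothness.* We claim that for all integers $k\ge1$, $1\le j\le J$ and $1\le z\le g_j$,

$$g_{j-z}\ge g_j-z/k-3k\ell.\tag{8}$$

Put $u=j-z$. At least $g_j-z$ elements of $\Gamma_j$ lie in $\Gamma_u$, which proves the case $k=1$.

Assume (8) for $k$, and let $i=\min\Gamma_j$. Then $i\le j-g_j\le u$, and (6) gives $g_i\ge j-i-\ell\ge z-\ell$. Take any integer $y$ with

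$$1\le y\le\frac{zk}{k+1}-(3k+2)\ell.$$

Then $y\le g_i$, so (8) at $i$ and (6) give $d_{i-y}\ge j-i-y/k-(3k+2)\ell$. It follows that $i-y+d_{i-y}\ge u$, so $i-y\in\Gamma_u\setminus\Gamma_j$. Adding these elements to the previous $g_j-z$ proves (8) for $k+1$.

*Upper bound on $g_j$.* Choose $k\to\infty$ with $k\ell=o(\sqrt n)$. By (6)–(8),

$$j+o(n)\ge\sum_{z\ge1}\big(g_j-(3k+1)\ell-(1+1/k)z\big)_+.$$

Thus $g_j\le\sqrt{2j}+o(\sqrt n)$, uniformly for $1\le j\le J$. By (6) the same bound holds for $d_j$. In particular, $J=n-O(\sqrt n)$.

*Lower bound on $g_j$.* Choose an integer $D=\sqrt{2j}+o(\sqrt n)$ that is at least $g_j$ and at least every $d_i$ with $1\le i<j$. The distances $j-i$ in (7) are distinct, so

$$2j-o(n)\le2\sum_{z=1}^{g_j}(D-z+1)=D(D+1)-(D-g_j)(D-g_j+1).$$

Hence $g_j=\sqrt{2j}+o(\sqrt n)$. Summing in-degrees over $j<J$ gives at least $(\kappa-o(1))n^{3/2}$ edges, and Fact A.4 gives the matching upper bound. ∎

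*Proof of (b).* The upper bound follows from (a) and $\mathbb E\,\mathrm{TV}(P,\hat P_m)\le\frac12\sqrt{K/m}$.

For the lower bound, let $P$ be uniform on $\mathcal R$. By Chernoff's bound, every song appears at least $n$ times with probability $1-Ke^{-\Omega(n^{3/2})}\to1$. On this event, $S_m=(\kappa-o(1))Kn^{3/2}$.

Let $U$ be the set of nodes of depth $\ell$ that do not begin a song of $\mathcal R$. At most $Kn\ell$ non-root nodes have depth at most $\ell$, and at most $Kn$ are prefixes of songs. Every other non-root node was created in mid-song, so it lies below $U$. Also $I\le Kn\ell$. Fact A.5 gives, for large $n$,

$$\mathrm{TV}(P,Q^m)\ge\sum_{u\in U}Q[u]\ge\frac{S_m-(2+A\gamma)Kn\ell}{m+S_m}\longrightarrow\frac{\kappa}{c+\kappa}.\qquad∎$$

### C. Proof of Theorem V.3

Call a word of length $L$ *$\delta$-typical* if its probability lies between $2^{-L(H+\delta)}$ and $2^{-L(H-\delta)}$. There are at most $2^{L(H+\delta)}$ such words. By the Shannon–McMillan theorem, their total probability tends to $1$ as $L\to\infty$.

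*Proof of (a).* Passing to subsequences, we may assume that $(\log_2m)/(nH)\to\rho\in[0,1)$. We bound $\theta=\liminf\mathbb E\Lambda_m/(mn)$ in two ways.

First take $\alpha\in(\rho,1]$, $L=\lceil\alpha n\rceil$, and $\delta>0$ with $\alpha(H-\delta)>\rho H$. By stationarity, a given typical word of length $L$ occurs in the training songs with probability at most $mn2^{-L(H-\delta)}\to0$. So the last $L$ symbols of an independent song are not a training excerpt, with probability tending to $1$. Letting $\alpha\downarrow\rho$ in (5) gives $\theta\ge(1-\rho)/2$. Taking $\alpha=1$ gives $\mathbb EK_m=m-o(m)$.

Next, if $\rho>0$, take $\alpha\in(0,\rho)$, $L=\lfloor\alpha n\rfloor$, and $\delta>0$ with $\alpha(H+\delta)<\rho H$. Each of the $K_m$ first hearings creates a distinct node with its first phrase. At most $L2^{L(H+\delta)}=o(m)$ of these nodes are prefixes of typical words of length $L$. In expectation, $o(m)$ songs begin with an atypical word of length $L$. All the remaining first phrases are longer than $L$. Letting $\alpha\uparrow\rho$ gives $\theta\ge\rho$.

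Thus $\theta\ge\max\{\rho,(1-\rho)/2\}\ge1/3$, and (2) proves the claim. ∎

*Proof of (b).* Choose $R'\in(H,R)$ and $\delta=R'-H$. Let $\beta_n\to0$ be the probability that a song is atypical, and put $L=\lfloor nR'/\log_2A\rfloor$.

Typical songs create at most $\Phi(n)2^{nR'}$ nodes, by Fact A.4. At most $2\cdot2^{nR'}$ nodes have depth at most $L$. Each atypical song creates at most $n/L=O(1)$ deeper nodes. Hence

$$\frac{\mathbb ES_m}{m}\le\frac{(\Phi(n)+2)\,2^{nR'}}{m}+O(\beta_n),\qquad\mathbb E\,\mathrm{TV}(P,\hat P_m)\le\beta_n+\frac12\sqrt{\frac{2^{nR'}}m}.$$

By (4), $\mathrm{TV}(Q^m,\hat P_m)\le(2+A\gamma)S_m/m$. So $\varepsilon_m\to0$, uniformly over $m\ge2^{nR}$. Applying this with a rate strictly between $H$ and $R$ covers all but $o(m)$ of the indices $j<m$. Hence $\bar\varepsilon_m\to0$ as well. ∎
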